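\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Invariance of losses in $GI^X/GI^Y/1/n$ queues]
{Invariance theorems on losses in $GI^X/GI^Y/1/n$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the $GI^X/GI^Y/1/n$ queues in which the expected mass
lost during a busy period depends neither on the capacity nor on the
rejection rule, which may use the whole past. Service times are
assumed to have a density, and the buffer to be able both to fill and
to empty; no ageing condition is imposed. With Poisson arrivals, the
service batches must be exponential or geometric. Other renewal
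arrivals are possible only if the Laplace transform of the service
time is rational. They do occur for exponential service times, and for
some non-exponential ones.
\end{abstract}
\maketitle

\section{Introduction}
\noindent An $M/GI/1/n$ queue with traffic intensity 1 loses on
average one customer per busy period, whatever the value of $n$. This
was found in \cite{A97}, and other proofs were given in \cite{R99} and
\cite{W02}. Batch arrivals were treated in \cite{A01}, \cite{W02} and
\cite{PRX}. Wolff \cite{W02} also extended the result to general ways
of losing customers, and obtained one-sided bounds for NBUE and NWUE
interarrival times. In the converse direction, Pek\"oz, Righter and
Xia \cite{PRX} showed that in $GI/M/1/n$ queues only Poisson arrivals
give the value 1 for all $n$. Abramov \cite{A12} considered
$GI^X/GI^Y/1/n$ queues with real-valued batches and NWUE interarrival
times. By his theorem, the expected lost mass equals the mean arrival
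batch for every $n$ exactly when arrivals are Poisson, the service
batch is a constant $d$, the arrival batches are multiples of $d$, and
the load is critical.

Both converse results prescribe the value of the expected loss. Here
we leave the value free, drop the NWUE assumption, and ask for which
systems the expected loss is affected neither by the capacity nor by
the rejection rule. It turns out that random service batches of a
suitable law can compensate exactly for non-Poisson arrivals, but only
for very special service time distributions.

The interarrival times $\tau_i$, arrival batches $X_i$, service times
$\chi_i$ and service batches $Y_i$ form four independent i.i.d.\
sequences of positive random variables with finite means. Let $A$ and
$B$ be the distribution functions of $\tau_1$ and $\chi_1$, let $a$
and $b$ be their means, and put $m=\E X_1$. We write $\widehat A$,
$\widehat B$, $\widehat Y$ for the Laplace--Stieltjes transforms of
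$\tau_1$, $\chi_1$, $Y_1$. To cover real and integer masses at once,
fix $d\geq0$ and put
\[
G=(0,\infty),\ \ \ell(s)=\frac1s\quad(d=0);\qquad
G=\{d,2d,\ldots\},\ \ \ell(s)=\frac{d}{e^{sd}-1}\quad(d>0).
\]
All batches and capacities belong to $G$. \emph{Throughout the paper,
$B$ has a density and}
\begin{equation}\label{both}
\P\{X_1\chi_1>Y_1\tau_1\}>0,\qquad \P\{X_1\chi_1<Y_1\tau_1\}>0.
\end{equation}
Condition \eqref{both} lets the buffer fill and empty. It holds
automatically if $m/a=\E Y_1/b$, if arrivals are Poisson, or if
service times are exponential.

A busy period starts at time $t_0=0$, when a batch $X_0$ comes to the
empty system. The batch $X_j$ arrives at $t_j=\tau_1+\dots+\tau_j$. At
the end of the $k$th service the content falls by $Y_k$ if it exceeds
$Y_k$; otherwise it falls to zero and the busy period ends. Thus, as
in the proof in \cite{A12}, only the last service batch can be
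incomplete. Let $W_j$ be the content found at $t_j$, and let $V_j$ be
the elapsed time of the current service ($W_0=V_0=0$).

A \emph{rejection rule} with capacity $n$ chooses a new content
$W_j^+\in G$ with
\[
W_j\leq W_j^+\leq\min(W_j+X_j,\,n),
\]
and the rest of the batch is lost. The choice may depend measurably on
all that has happened up to $t_j$, but not on the remaining time or
the batch of the current service. Partial rejection makes the largest
choice. Full rejection is also a rule, provided that $X_0$ is cut down
to $n$ when it is too large. Let $M_L$ be the mass lost during the
busy period, including any rejected part of $X_0$. We call the system
\emph{invariant} if $\E M_L$ is the same for all capacities and all
rules.

Let $H(t)=\sum_{j\geq1}\P\{t_j\leq t\}$ and $S_k=\chi_1+\dots+\chi_k$.
For $v\geq0$ with $B(v)<1$, let $R_v$ be independent of the $\chi_i$
and have the law of $\chi_1-v$ given $\chi_1>v$. Put
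\[
q_0(v)=\E H(R_v),\qquad
q_k(v)=\E\{H(R_v+S_k)-H(R_v+S_{k-1})\}\quad(k\geq1),
\]
and $q_k=q_k(0)$. If a batch arrives at service age $v$ and the server
never stops, then $q_k(v)$ is the expected number of arrivals during
the $k$th service after the current one.

\begin{thm}\label{t1}
The system is invariant if and only if
\begin{gather}
q_k(v)=q_k\quad\text{for all $k\geq1$ and all $v\geq 0$ with $B(v)<1$},
\label{c1}\\
m\sum_{k=1}^\infty q_k\widehat Y(s)^k=\ell(s)\quad\text{for all }s>0.
\label{c2}
\end{gather}
In this case $\E M_L=m(1+q_0)-d$. Moreover, if \eqref{c1} holds and
$\E M_L$ under partial rejection is the same for all $n\in G$, then
the system is invariant.
\end{thm}

Condition \eqref{c1} involves only $A$ and $B$, and \eqref{c2} then
leaves at most one law for $Y_1$. The next theorem shows how strong
\eqref{c1} is.

\begin{thm}\label{t2}
If the system is invariant and arrivals are not Poisson, then
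$\widehat B$ is a rational function. Furthermore, $B$ is then neither a
convolution of two or more exponential distributions nor a finite
mixture of two or more distinct ones.
\end{thm}

For instance, invariance forces Poisson arrivals if the service time
is bounded, lognormal or Pareto, or is gamma or Weibull with shape
different from 1. The last theorem describes invariant systems. Call a
law on $G$ \emph{memoryless} if it is exponential ($d=0$), or gives
mass $p(1-p)^{j-1}$ to $jd$ for some $0<p\leq1$ ($d>0$).

\begin{thm}\label{t3}
{\rm(i)} Let arrivals be Poisson. Under partial rejection, $\E M_L$ is
independent of $n$ if and only if $Y_1$ is memoryless with mean
$mb/a$. The system is then invariant, and $\E M_L=\E X_1+\E Y_1-d$.

{\rm(ii)} Let service times be exponential, and put
$h=\widehat A/(1-\widehat A)$. Under partial rejection, $\E M_L$ is
independent of $n$ if and only if
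\begin{equation}\label{c3}
h\Big(\frac{1-\widehat Y(s)}{b}\Big)=h\Big(\frac1b\Big)+\frac{\ell(s)}m
\quad\text{for all }s>0.
\end{equation}
The system is then invariant. A law of $Y_1$ satisfying \eqref{c3}
exists whenever $mh(1/b)\geq d$ and $\tau_1$ is the sum of a
nonnegative constant and finitely many (possibly no) independent
exponential variables.

{\rm(iii)} Let $d=0$ and let $\widehat B$ be rational. Assume that for
some $w\in(0,1)$ all roots of $\widehat B(\sigma)=w$ have positive real
parts. Then for every law of $X_1$ there are a non-exponential $A$ and
a law of $Y_1$ for which the system is invariant.
\end{thm}

The system of \cite{A12} is the case $p=1$ of (i), and the theorem of
\cite{PRX} is the case $X_1=Y_1=d=1$ of (ii). For a new example, let
single customers arrive at the times $0,a,2a,\ldots$, let service times
be exponential with mean $a/\log2$, and let
\begin{equation}\label{log}
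\P\{Y_1=j\}=\frac{1}{j\,2^j\log2},\qquad j=1,2,\ldots.
\end{equation}
By (ii), this queue loses on average exactly one customer per busy
period, for every capacity and every rule. Hence, without the NWUE
assumption, neither the Poisson arrivals nor the constant service
batch of \cite{A12} is necessary.

Part (iii) gives invariant systems in which neither $A$ nor $B$ is
exponential. It applies to the density $\frac15(1-2x)^2e^{-x}$. Indeed,
here $\widehat B(\sigma)=(\sigma^2-2\sigma+5)/(5(1+\sigma)^3)$, and for
small $w>0$ two roots are close to $1\pm2i$, while the third is large
and positive.

Two matters are not treated here. We do not list all rational
$\widehat B$ that admit an invariant system with non-Poisson arrivals.
Also, when \eqref{c1} fails, we make no claim about independence of $n$
under one fixed rule.

\section{Proof of the main results}
\noindent The proofs rest on three lemmas. Let $N$ be the number of
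arrivals during the busy period after time 0. Put $C=1+\E H(\chi_1)$,
which is finite. Whatever the past, the expected number of arrivals
during a service that is about to begin is at most $C$. In particular,
$0\leq q_k(v)\leq C$ for $k\geq1$.

\begin{lem}\label{l1}
{\rm(a)} $\E N<\infty$ under every rule.

{\rm(b)} Let $x\in G$, $v\geq0$, $B(v)<1$ and $\varepsilon>0$. There are
a rule and an index $j\geq1$ for which the following event has positive
probability:
\[
\mathcal E=\{j\leq N,\ |W_j-x|<\varepsilon,\ |V_j-v|<\varepsilon,\
X_j\geq m\}.
\]
\end{lem}

\begin{proof}
(a) By \eqref{both} there are positive $x_1,y_1,a_1,b_1$ with
$x_1b_1<y_1a_1$ such that each of the inequalities $X_i\leq x_1$,
$Y_i\geq y_1$, $\tau_i\geq a_1$, $\chi_i\leq b_1$ has positive
probability. Choose $K$ with $Ky_1>n+x_1(1+Kb_1/a_1)$. At the start of
a service, consider the next $K$ services, the next
$\lceil Kb_1/a_1\rceil+1$ arriving batches, and the interarrival times
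that follow these batches. With a positive probability that does not
depend on the past, they all satisfy the above inequalities. The busy
period then ends within $K$ services. So the number of services has a
finite mean, and $\E N$ is at most $C$ times this mean.

(b) By \eqref{both} there are positive points $x_0,y_0,a_0,b_0$ in the
supports of $X_1,Y_1,\tau_1,\chi_1$ with $x_0b_0>y_0a_0$. Since $B$ is
continuous, we may take $b_0/a_0$ irrational. Then there are
arbitrarily large $j,k$ such that $v'=ja_0-kb_0$ satisfies $v'>0$,
$B(v')<1$ and $|v'-v|<\varepsilon$. Take them so large that
$jx_0>x+ky_0$. Use the rule that admits everything until the total
admitted mass is $x+ky_0$, and nothing afterwards.

Suppose that the first $j$ arrival batches and interarrival times equal
$x_0$ and $a_0$, that the first $k$ service batches and service times
equal $y_0$ and $b_0$, and that $\chi_{k+1}>v'$. After the $i$th
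service, $1\leq i\leq k$, the content is at least
\[
\min(ib_0x_0/a_0,\ x+ky_0)-iy_0>0.
\]
Hence $j\leq N$, $W_j=x$ and $V_j=v'$. No arrival coincides with a
service completion. Therefore small changes of these finitely many
variables preserve the order of events and change $W_j,V_j$ only
slightly. As $X_j$ is independent of them, $\P(\mathcal E)>0$.
\end{proof}

For $x\in G$ define
\[
\Delta_v(x)=m\sum_{k=1}^\infty q_k(v)\,\P\{Y_1+\dots+Y_k<x\}-x+d,
\]
and set $\Delta_v(0)=0$. On bounded sets of $x$, the series converges
uniformly in $v$ and $\Delta_v(x)$ is bounded. Note that
$\Delta_v(d)=0$ if $d>0$, and $\Delta_v(0+)=0$ if $d=0$. The next lemma
is proved by changing one decision at a time, a standard device in
Markov decision theory.

\begin{lem}\label{l2}
Under every rule,
\begin{equation}\label{id}
\E M_L=m(1+q_0)-d+\E\sum_{j=0}^N
\big[\Delta_{V_j}(W_j^+)-\Delta_{V_j}(W_j)\big].
\end{equation}
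\end{lem}

\begin{proof}
Suppose that just after an arrival the content is $x$ and the service
age is $v$, and that nothing more is admitted. The $k$th service after
the current one takes place if and only if the next $k$ service
batches add up to less than $x$. So the expected future loss is
\[
m\sum_{k=0}^\infty q_k(v)\,\P\{Y_1+\dots+Y_k<x\}
=mq_0(v)+\Delta_v(x)+x-d.
\]
Let $M^{(j)}$ be the loss when the given rule is followed at
$t_0,\ldots,t_j$ and all later batches are rejected. Then
$\E M^{(0)}=m(1+q_0)-d+\E\Delta_0(W_0^+)$. For $j\geq1$, the decision at
$t_j$ reduces the immediate loss by $W_j^+-W_j$, so that
\[
\E M^{(j)}-\E M^{(j-1)}
=\E\{\Delta_{V_j}(W_j^+)-\Delta_{V_j}(W_j);\ j\leq N\}.
\]
We have $M^{(j)}=M_L$ for $j\geq N$. Also $M^{(j)}\leq X_0+\dots+X_N$,
which is integrable by Lemma \ref{l1}(a) and Wald's identity. Summation
and dominated convergence give \eqref{id}.
\end{proof}

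Put
\[
\beta(s)=\widehat B(-s),\qquad c_k=q_{k+1}-q_k,\qquad
\Gamma(z)=\sum_{k=1}^\infty c_kz^k\quad(|z|<1).
\]

\begin{lem}\label{l3}
Assume \eqref{c1}. If $c_k=0$ for all $k\geq1$, then arrivals are
Poisson. Otherwise $\beta$ is rational, and there is a function $F$,
analytic for $\Re s>0$ and bounded in every half-plane
$\Re s\geq\varepsilon>0$, such that
\begin{equation}\label{FG}
F(s)=\Gamma(1/\beta(s))\quad\text{whenever }\Re s>0,\ |\beta(s)|>1.
\end{equation}
\end{lem}

\begin{proof}
For a function $u$ on the real line put
\[
Tu(t)=\E u(t+\chi_1),\qquad \nabla u(t)=u(t)-\E u(t-\tau_1),\qquad
\widetilde u(s)=\int e^{-st}u(t)\,\mathrm dt.
\]
Let $\theta$ be the indicator of $(0,\infty)$, and let
\[
f_k(t)=\E\{H(t+S_k)-H(t+S_{k-1})\},\qquad g_k=(f_k-q_k)\theta
\qquad(k\geq1).
\]
Then $|g_k|\leq C$, $f_{k+1}=Tf_k$ and $q_k(v)=\E f_k(R_v)$. Condition
\eqref{c1} says that $Tg_k(-v)=0$ for all $v\geq0$. Hence, on the whole
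line,
\begin{equation}\label{rec}
Tg_k=g_{k+1}+c_k\theta.
\end{equation}

Put $\gamma_0=\nabla\theta$ and $\gamma_k=\nabla g_k$. These functions
vanish on $(-\infty,0]$, and we claim that they are integrable. First,
$\gamma_0\geq0$ has integral $a$. Next, $g_1=TH-H-u$, where
$u=(1-\theta)TH+q_1\theta$ has bounded variation. So $\|\nabla u\|_1$ is
at most $a$ times the variation of $u$. By the renewal equation
$\nabla H=A$, whence $\nabla(TH-H)=TA-A$, which is nonnegative with
integral $b$. Thus $\gamma_1$ is integrable. Finally, \eqref{rec} gives
$\gamma_{k+1}=T\gamma_k-c_k\gamma_0$, and the claim follows.

Consequently each $\widetilde\gamma_k$ is analytic for $\Re s>0$, and
bounded and continuous for $\Re s\geq0$. The function $\beta$ has the
same properties in the left half-plane. On the imaginary axis,
\begin{equation}\label{axis}
\beta\widetilde\gamma_k=\widetilde\gamma_{k+1}+c_k\widetilde\gamma_0
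\qquad(k\geq1).
\end{equation}

\emph{Case 1: all $c_k$ vanish.} By \eqref{axis},
$\widetilde\gamma_2^{\,k}=\widetilde\gamma_{k+1}\widetilde\gamma_1^{\,k-1}$
on the axis, and therefore in the right half-plane. Since
$\|\gamma_{k+1}\|_1\leq\|\gamma_1\|_1$, taking $k$th roots and letting
$k\to\infty$ gives $|\widetilde\gamma_2|\leq|\widetilde\gamma_1|$ there.
If $\widetilde\gamma_1\not\equiv0$, then
$\widetilde\gamma_2/\widetilde\gamma_1$ is a bounded analytic function in
the right half-plane, with boundary values $\beta$ almost everywhere. By
Morera's theorem $\beta$ extends to a bounded entire function. This is
impossible, because $\beta$ is not constant.

So $\widetilde\gamma_1=(1-\widehat A)\widetilde g_1$ vanishes, and
$g_1=0$ almost everywhere. By right continuity, $TH-H=q_1$ on
$[0,\infty)$. For $x>0$, the bounded function $u(t)=H(t+x)-H(t)$ then
satisfies $u(t)=\E u(t+S_k)$ for all $t\geq0$ and all $k$. Since $B$ has
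a density, the total variation distance between the laws of $S_k$ and
$t+S_k$ tends to zero \cite[Chapter 3]{Th}. Hence $u(t)=u(0)=H(x)$. Thus
$H$ is additive and monotone, so it is linear, and $A$ is exponential.

\emph{Case 2: $c_k\neq0$ for some $k$.} At $s=0$, \eqref{axis} reads
$\widetilde\gamma_k(0)=\widetilde\gamma_{k+1}(0)+c_ka$. So
$\widetilde\gamma_l(0)\neq0$ for $l=k$ or $l=k+1$. By Morera's theorem,
$(\widetilde\gamma_{l+1}+c_l\widetilde\gamma_0)/\widetilde\gamma_l$
continues $\beta$ analytically to a neighbourhood of 0. The abscissa of
convergence of the transform of a positive measure is a singular point
\cite[Chapter II]{Wi}. Therefore $\E e^{2\varepsilon\chi_1}<\infty$ for
some $\varepsilon>0$.

Put $F_l(s)=s\widetilde g_l(s)$ for $\Re s>0$ and $l\geq1$. On
$[0,\infty)$, $f_l$ is a difference of two nondecreasing functions of at
most linear growth. Integration by parts shows that $F_l$ is bounded in
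every half-plane $\Re s\geq\mathrm{const}>0$. For
$0<\Re s<2\varepsilon$ we may take transforms in \eqref{rec}, and obtain
\begin{equation}\label{strip}
\beta F_l=F_{l+1}+c_l.
\end{equation}
By the Riemann--Lebesgue lemma, $\beta\to0$ at both ends of the line
$\Re s=\varepsilon$. So $F_{l+1}\to-c_l$ along this line. A bounded
analytic function is the Poisson integral of its boundary values, so the
same limit holds as $|s|\to\infty$ in the whole half-plane
$\Re s\geq\varepsilon$.

Since $c_k\neq0$, the formula $\beta=(F_{k+2}+c_{k+1})/F_{k+1}$ continues
$\beta$ meromorphically to the plane, and shows that $\beta\to0$ as
$|s|\to\infty$ with $\Re s\geq\varepsilon$. For $\Re s\leq\varepsilon$,
$\beta$ is bounded. A meromorphic function that is bounded near infinity
is rational.

Now \eqref{strip} holds throughout the right half-plane, and
$|F_l(s)|\leq C|s|/\Re s$ for all $l$. Iterating
$F_l=(c_l+F_{l+1})/\beta$ gives \eqref{FG} with $F=F_1$.
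\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The equality $\Delta_v\equiv0$ means that
$m\sum_{k\geq1}q_k(v)\P\{Y_1+\dots+Y_k\in\cdot\}$ is the Lebesgue measure
on $G$ if $d=0$, and $d$ times the counting measure on $G$ if $d>0$.
Equivalently,
\[
m\sum_{k=1}^\infty q_k(v)\widehat Y(s)^k=\ell(s),\qquad s>0.
\]
As $\widehat Y(s)$ takes all values in $(0,1)$, this identity determines
the coefficients $q_k(v)$, $k\geq1$. Hence \eqref{c1} and \eqref{c2} hold
together if and only if $\Delta_v\equiv0$ for all $v$. Sufficiency and the
value of $\E M_L$ now follow from Lemma \ref{l2}.

Conversely, let the system be invariant. Fix $x\in G$ and $v$. If $d=0$,
take any $x',x''\in(x,x+m)$. If $d>0$, take $x'=x$ and $x''=x+d$. Apply
Lemma \ref{l1}(b) with a small $\varepsilon$, so that on $\mathcal E$ both
$x'$ and $x''$ lie in $[W_j,W_j+X_j]$. Consider two rules that follow the
rule of that lemma before $t_j$. From $t_j$ on they admit nothing, except
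that on $\mathcal E$ one sets $W_j^+=x'$ and the other sets $W_j^+=x''$.
By invariance and \eqref{id},
\[
\E\{\Delta_{V_j}(x')-\Delta_{V_j}(x'')\mid\mathcal E\}=0.
\]
For $k\geq1$ the function
$q_k(v)=(1-B(v))^{-1}\int_0^\infty f_k(t)B'(t+v)\,\mathrm dt$ is
continuous, because $f_k$ is bounded and translation is continuous in
$L^1$. Letting $\varepsilon\to0$, we get $\Delta_v(x')=\Delta_v(x'')$.
Thus $\Delta_v$ is constant on $G$. Its value at $d$, or its limit at 0,
shows that the constant is zero.

It remains to prove the last assertion. Assume \eqref{c1}, so that
$\Delta_v=\Delta$ does not depend on $v$, and use partial rejection. The
contents and $N$ are nondecreasing in $n$. The last term of \eqref{id}
vanishes for $n=d$ if $d>0$, and tends to zero as $n\downarrow0$ if $d=0$.
If $\E M_L$ is constant, this term therefore vanishes for all $n$.

Let $p_n$ be the probability that the content reaches $n$. Until this
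happens everything is admitted. So $p_n$ is nonincreasing in $n$, and it
is positive by Lemma \ref{l1}(b). In \eqref{id}, the summands with
$W_j=n$ vanish, and the net coefficient of $\Delta(n)$ is the expected
number of $j$ with $W_j<n=W_j^+$. This number is at least $p_n$. Hence
\begin{equation}\label{volt}
p_n|\Delta(n)|\leq\E\sum_{j=0}^N\Big[|\Delta(W_j^+)|\mathbf 1\{W_j^+<n\}
+|\Delta(W_j)|\mathbf 1\{W_j<n\}\Big].
\end{equation}
If $d>0$, induction on $n$ gives $\Delta\equiv0$.

Let $d=0$, and suppose that $\Delta\not\equiv0$. Since $\Delta$ is left
continuous, there is a largest $n_0\geq0$ with $\Delta=0$ on $[0,n_0]$.
Let $N^*$ be the value of $N$ for capacity $n_0+1$. Let $\mathcal Z$ be the
finite set of values taken during that busy period by the net input, that
is, by the arrived mass minus the sum of the completed $Y_k$.

For a capacity $n\leq n_0+1$, every positive content has the form $z$
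(before the first overflow) or $n+z-z'$ (after it), with
$z,z'\in\mathcal Z$. So for $n_0<n\leq n_0+\delta$, $\delta\leq1$, the
content can visit $(n_0,n)$ only on the event
\[
\mathcal E_\delta=\{\mathcal Z\text{ meets }(n_0,n_0+\delta),
\text{ or }0<z'-z<\delta\text{ for some }z,z'\in\mathcal Z\}.
\]
This event does not depend on $n$, and $\P(\mathcal E_\delta)\to0$ as
$\delta\to0$. Let $K_\delta$ be the supremum of $|\Delta|$ over
$(n_0,n_0+\delta]$. By \eqref{volt},
\[
p_{n_0+1}K_\delta\leq2K_\delta\,\E\{N^*+1;\ \mathcal E_\delta\}.
\]
As $\E N^*<\infty$, we get $K_\delta=0$ for small $\delta$, contrary to the
choice of $n_0$.
\end{proof}

\begin{rem}
Critical load is a consequence of invariance. By the elementary renewal
theorem, $q_1+\dots+q_k\sim kb/a$. Letting $s\downarrow0$ in \eqref{c2}
therefore gives $m/a=\E Y_1/b$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{t2}]
By Theorem \ref{t1} and Lemma \ref{l3}, $\beta$ is rational and
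$\Gamma\not\equiv0$. Suppose that $B$ is a convolution or a mixture as in
the statement, with rates $\mu_i$, and let $\mu=\min\mu_i$. We use two
properties.

(P1) The even function $|\beta(i\omega)|$ is strictly decreasing for
$\omega\geq0$.

(P2) For every complex $w\neq0$, the equation $\beta(s)=w$ has a root with
$\Re s\geq\mu$.

For a convolution, $\beta(s)=\prod\mu_i/(\mu_i-s)$, and (P1) is clear. The
roots of $\beta(s)=w$ have the same arithmetic mean as the $\mu_i$, which
gives (P2). For a mixture, $\beta(s)=\sum\pi_i\mu_i/(\mu_i-s)$, and (P1)
follows from
\[
|\beta(i\omega)|^2=\sum_{k,l}
\frac{2\pi_k\pi_l\,\mu_k^2\mu_l}{(\mu_k+\mu_l)(\mu_k^2+\omega^2)}.
\]
If $\Re s<\mu$, the arguments of the numbers $\mu_i-s$ lie in an interval
of length less than $\pi/2$. So for $\Re s,\Re s'<\mu$ the divided
difference of $\beta$, which equals
$\sum\pi_i\mu_i/((\mu_i-s)(\mu_i-s'))$, is not zero. Thus $\beta(s)=w$ has
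at most one root with $\Re s<\mu$, counted with multiplicity. It has at
least two roots in all, and (P2) follows.

Let $r\geq1$ be the radius of convergence of $\Gamma$, and let
$U=\{s:\Re s>0,\ |\beta(s)|>1/r\}$, poles of $\beta$ included. We claim
that every component $U'$ of $U$ contains a point with $|\beta|>1$. If
$r=\infty$, then $U$ is connected and contains $\mu$. Let $r<\infty$, and
suppose that $|\beta|\leq1$ on $U'$. This set is bounded. The maximum of
$|\beta|$ over its closure exceeds $1/r$, so by the maximum principle it is
attained at a point $i\omega$. A small right half-disc centred at $i\omega$
lies in $U'$, and (P1) forces $\omega=0$. But $\beta(s)>1$ for small $s>0$.
This proves the claim. By \eqref{FG} and analytic continuation,
$F=\Gamma(1/\beta)$ on all of $U$.

Suppose that $r<\infty$, and let $|z_0|=r$. By (P2) there is $s_0$ with
$\Re s_0>0$ and $1/\beta(s_0)=z_0$. In a suitable local coordinate $\zeta$
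at $s_0$ we have $1/\beta=z_0+\zeta^l$ for some $l\geq1$. On the open set
where $|z_0+\zeta^l|<r$, the function $F$ is unchanged by the rotation
$\zeta\mapsto e^{2\pi i/l}\zeta$. Hence this is so in a whole disc, and $F$
is an analytic function of $\zeta^l$. This continues $\Gamma$ to a
neighbourhood of $z_0$. So $\Gamma$ has no singular point on its circle of
convergence, which is impossible.

Therefore $\Gamma$ is entire. By (P2), it is bounded by
$\sup_{\Re s\geq\mu}|F(s)|$. Thus $\Gamma\equiv\Gamma(0)=0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use the following fact \cite[Theorem 6.2]{SSV}. Let a function be
continuous and nonnegative on $[0,\infty)$, and extend analytically from
$(0,\infty)$ to a map of the upper half-plane $\mathbb C_+$ into itself.
Then it is a Bernstein function, that is, its derivative is completely
monotone.

(i) Here $q_k(v)=b/a$ for $k\geq1$, and $q_0=b/a$. So \eqref{c1} holds, and
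\eqref{c2} becomes $\widehat Y=\ell/(\ell+mb/a)$. For $\nu>0$, the function
$\ell/(\ell+\nu)$ is the transform of a law on $G$ exactly when $\nu\geq d$,
and this law is then memoryless with mean $\nu$. Now apply Theorem \ref{t1}.

(ii) The law of $R_v$ does not depend on $v$, so \eqref{c1} holds. The number
of service completions before $t_j$ has generating function
$\widehat A((1-y)/b)^j$. Summing over $j\geq1$, we get
\[
\sum_{k=0}^\infty q_ky^k=h\Big(\frac{1-y}b\Big),\qquad q_0=h(1/b).
\]
Thus \eqref{c2} is \eqref{c3}, and Theorem \ref{t1} applies.

For the existence statement, write $1/\widehat A=e^{L}$, where
$L(u)=cu+\sum_i\log(1+a_iu)$, $c\geq0$, $a_i>0$. The inverse function of
$1/h=e^L-1$ is $\Psi(\xi)=L^{-1}(\log(1+\xi))$. We show that $\Psi$ is a
Bernstein function. This is clear if there are no $a_i$. Otherwise
$\Im L'<0$ in $\mathbb C_+$, so $L$ is injective on this convex set. At each
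boundary point of $\mathbb C_+$, including $\infty$, $L$ tends either to
infinity or to a number whose imaginary part is a multiple of $\pi$. Hence
$L(\mathbb C_+)$, which meets the strip $0<\Im z<\pi$, contains this strip.
So $\Psi$ extends to a map of $\mathbb C_+$ into itself, as required.

It follows that
\[
P(y)=1-b\,\Psi\Big(\frac{1-y}{q_0}\Big)
\]
is analytic for $|y|<1$ and has nonnegative Taylor coefficients. Also
$P(0)=0$, $P(1)=1$ and $P'(1)<\infty$. So $P$ is the generating function of a
positive integer-valued random variable with finite mean. Equation
\eqref{c3} is equivalent to $\widehat Y=P(\ell/(\ell+mq_0))$. If
$mq_0\geq d$, it is satisfied by the corresponding random sum of independent
memoryless variables with mean $mq_0$.

In particular, let $\tau_1=a$, $b=a/\log2$ and $X_1=d=1$. Then $q_0=1$, the
memoryless variables equal 1, and $P(y)=-\log_2(1-y/2)$. This is the law
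\eqref{log}, and $\E M_L=1$.

(iii) Changing $w$ slightly, we may assume that the roots $\sigma_i$ are
simple. The rational function
\[
\widetilde\varphi(s)=\frac{1-\beta(s)}{s\,(w-\beta(s))}
\]
vanishes at infinity, and its poles are the points $-\sigma_i$. So it is the
Laplace transform of a real linear combination $\varphi$ of the functions
$e^{-\sigma_it}$, $t\geq0$. Clearly $T\varphi=w\varphi$ on $[0,\infty)$.

For $g=(\varphi-1)\theta$ we have $s\widetilde g=(1-w)/(w-\beta)$, that is,
$\beta\widetilde g=w\widetilde g-(1-w)/s$. As $\widehat B$ is rational,
$\chi_1$ has an exponential moment, and $\beta\widetilde g$ is the two-sided
transform of $Tg$ for small $\Re s>0$. Hence the continuous function $Tg$
vanishes on $(-\infty,0]$. In other words,
\begin{equation}\label{phi}
\E\varphi(R_v)=1\quad\text{for all }v.
\end{equation}

Fix $0<\lambda<\min\Re\sigma_i$. Put
$\psi(s)=s\widetilde\varphi(s)-\varphi(0)$, and for small $\varepsilon>0$
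define
\[
\widehat A(s)=\frac{\lambda+\varepsilon s\psi(s)}
{\lambda+s+\varepsilon s\psi(s)}.
\]
This rational function equals 1 at zero and vanishes at infinity. As
$\varepsilon\to0$, it has one real pole tending to $-\lambda$, with residue
tending to $\lambda$. Its other poles are simple and tend to the points
$-\sigma_i$, with residues tending to zero. The first pole is the rightmost
one. So for small $\varepsilon$ the inverse transform is positive on
$[0,\infty)$, and is a probability density. In particular, \eqref{both} holds
for any batch laws.

Since $\widehat A/(1-\widehat A)=\lambda/s+\varepsilon\psi$, the renewal
function is $H(t)=\lambda t+\varepsilon(\varphi(t)-\varphi(0))$. It is not
linear, so $A$ is not exponential. With $\kappa=\varepsilon(1-w)$ we have
$f_k=\lambda b-\kappa w^{k-1}\varphi$ on $[0,\infty)$. By \eqref{phi},
$q_k(v)=\lambda b-\kappa w^{k-1}$, and \eqref{c1} holds. We take
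$\varepsilon$ so small that $q_1=\lambda b-\kappa>0$.

In terms of $u=1/\widehat Y(s)$, condition \eqref{c2} reads
\[
\frac{\lambda b}{u-1}-\frac{\kappa}{u-w}=\frac1{ms},
\qquad\text{or}\qquad
\frac{(u-1)(u-w)}{u-u_0}=mq_1s,
\]
where $u_0=w-\kappa(1-w)/q_1$. Put $\alpha_1=1-u_0$ and $\alpha_2=w-u_0$, so
that $\alpha_1>\alpha_2>0$. A solution is
\[
u(s)=u_0+\tfrac12\Big(\zeta+\sqrt{\zeta^2-4\alpha_1\alpha_2}\Big),\qquad
\zeta=mq_1s+\alpha_1+\alpha_2.
\]
It increases from $u(0)=1$ to infinity on $[0,\infty)$, and $u'(0)$ is finite.
Up to real shifts and a positive factor, it is the exterior branch of the
inverse Joukowski map, so it maps $\mathbb C_+$ into itself. Hence $u$ is a
Bernstein function, and $1/u$ is completely monotone. Therefore $1/u$ is the
transform of a positive random variable $Y_1$ with finite mean. By Theorem
\ref{t1}, the resulting system is invariant.
\end{proof}

\end{document}
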